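# A Threshold-Free Proof of Whittle's Index for Status Update with Random-Walk Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jiang, Zhou, Niu and Cheng found a closed-form Whittle's index for tracking random-walk sources over a reliable channel. Their theorem covers every non-decreasing error function that vanishes at zero but not everywhere. This paper gives a short and complete proof of the theorem, including indexability. No threshold policy is assumed or evaluated, and no difference equation is solved. Instead, the Bellman equation is solved by summing the positive parts of one explicit sequence, and the signs of that sequence identify the optimal actions in every state. The theorem uses a rule under which a zero status difference stays at zero with probability one half. The same proof gives the index under the exact reflection rule, for symmetric nearest-neighbor walks with any stay probability below one.

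## I. Introduction

When many sources share a wireless channel, a scheduler has to rank their updates by urgency. Whittle's index [1] provides such a ranking: it is the transmission price at which a single source is indifferent between updating and idling. For a random-walk source with status difference $d$ and error function $\delta$, Jiang, Zhou, Niu and Cheng [2, Theorem 2] obtained the index $\sum_{i=1}^d(2i-d)\delta(i)$. This is the main result of [2], and their event-triggered access scheme is built on it.

Existing derivations of such indices mostly pass through *threshold policies*. Ref. [2] postulates a threshold and solves the resulting equations, omitting the check that the postulate is consistent. For related remote estimation models, Chakravorty and Mahajan [3] prove that thresholds are optimal, evaluate them by renewal theory and compare consecutive ones. They assume unimodal increments, which excludes the $\pm1$ walk. Threshold policies also underlie the indices for functions of age of information [4] and for continuous-time Gauss-Markov sources with squared error [5]. On the other hand, Akbarzadeh and Mahajan [6] prove indexability for general restarting arms, but with finitely many states and discounted cost. We know of no other proof of the particular theorem in [2].

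This paper shows that the detour through thresholds can be avoided. The contributions are the following.

1) We prove [2, Theorem 2] under its original assumptions, with no growth, convexity or strict monotonicity condition on $\delta$. One formula gives the relative cost function on all states, and two one-line identities verify it. Apart from finite sums, the construction needs only the intermediate value theorem. Optimality among all policies and uniqueness of the bounded solution are also proved, so no external result on Markov decision processes is used.

2) Ref. [2] lets the status difference leave zero with probability $1/2$, whereas the absolute value of a $\pm1$ walk always leaves zero. By changing one weight in the proof, we obtain the index for the exactly reflected walk as well, with or without a stay probability.

Some of the ideas have precedents. Using the optimal average cost as the parameter, and inverting a monotone map to obtain the index, appears in [5]. Matching a fixed cost to an area under the derivative of the value function is standard in impulse control; see, e.g., Dai and Yao [7]. Zheng [8] used a directly constructed bounded solution of the optimality equation to simplify a proof in inventory theory. What we add is the positive-part formula (6) for this problem and its verification by (7) and (8).

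## II. System Model and Preliminaries

### A. The Decomposed Problem

Source node $S_n$ has a weight $w_n>0$ and an error function satisfying

$$
0=\delta_n(0)\le\delta_n(1)\le\delta_n(2)\le\cdots,\qquad \delta_n\not\equiv0. \tag{1}
$$

The index concerns one node at a time. We therefore write $\delta\triangleq w_n\delta_n$, which also satisfies (1).

The state is the status difference $d\in\{0,1,2,\dots\}$. In each time slot the node takes one of two actions.

- *Idle:* it pays $\delta(d)$ and moves to $d+1$ or $\max\{d-1,0\}$ with equal probability.
- *Update:* it pays an auxiliary cost $m\ge0$ and moves as it would from state $0$.

The objective is the long-run average expected cost. With

$$
Pf(d)\triangleq\tfrac12f(d+1)+\tfrac12f(\max\{d-1,0\}),
$$

the Bellman equation for the relative cost function $f$ and the average cost $J$ is

$$
f(d)+J=\min\{\,\delta(d)+Pf(d),\ m+Pf(0)\,\},\quad d\ge0,\qquad f(0)=0. \tag{2}
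$$

This is [2, Eq. (7)] together with the rule given there for state $0$.

We will show that (2) has exactly one solution with $f$ bounded. An action is *optimal* in state $d$ if it attains the minimum for this solution. The *gap* of an action is its entry in the minimum, less $f(d)+J$. Thus (2) says that the smaller of the two gaps is zero in every state.

**Definition 1 (Indexability and Index).** Let $\Pi_m$ be the set of states in which idling is the only optimal action. The problem is indexable if $\Pi_0=\emptyset$ and $\Pi_m$ increases to the whole state space as $m$ increases to infinity. The Whittle's index of state $d$ is then $\inf\{m:d\in\Pi_m\}$. □

Ties are left out of $\Pi_m$ because [2] requires $\Pi_0=\emptyset$, and the two actions coincide when $m=d=0$. Theorem 1 identifies all ties, so the index does not depend on this convention.

### B. Conventional Threshold Approach

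The derivation in [2, Appendix B] proceeds as follows. It assumes that the node updates exactly when $d\ge D$, solves a second-order difference equation below $D$, and eliminates the unknowns from three boundary and indifference equations. This produces the candidate index.

To finish that argument, one must still choose $D$ for every $m$, including values between consecutive indices. One must then solve for the average cost and prove the Bellman inequalities on both sides of $D$. In the proof below, the variable $D$ never appears.

## III. An Example with Linear Tracking Error

Let $\delta(d)=d$. Rather than fixing $m$ and searching for $J$, fix $J=5/4$ and form the partial sums $s_d=\sum_{i=0}^d(J-\delta(i))$. Let $f$ rise by $2s_d$ from $d$ to $d+1$ when $s_d$ is positive, and stay constant otherwise. Take $m$ to be the final value of $f$, which is $7$.

| $d$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
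| $s_d$ | 5/4 | 3/2 | 3/4 | −1 | −15/4 |
| $f(d)$ | 0 | 5/2 | 11/2 | 7 | 7 |
| Gap of idling | 0 | 0 | 0 | 1 | 11/4 |
| Gap of updating | 7 | 9/2 | 3/2 | 0 | 0 |

In each column the smaller gap is zero, as (2) requires. The node idles where $s_d>0$ and updates where $s_d<0$. The next section shows that this construction works for every error function satisfying (1) and reaches every $m\ge0$.

## IV. Whittle's Index for Random-Walk Sources

### A. General Error Functions

> **Theorem 1 (Index and Indexability, cf. [2, Theorem 2]).** Assume (1) and define
> $$
> I(d)\triangleq\sum_{i=1}^{d}(2i-d)\,\delta(i)=w_n\sum_{i=1}^{d}(2i-d)\,\delta_n(i). \tag{3}
> $$
> For every $m\ge0$, (2) has exactly one solution $(f,J)$ with $f$ bounded. The constant $J$ is the minimum average cost over all policies, and any policy that takes only optimal actions attains it.
>
> In state $d$, only idling is optimal if $m>I(d)$, only updating is optimal if $m<I(d)$, and both are optimal if $m=I(d)$. Hence the problem is indexable, with Whittle's index $I(d)$.

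*Proof:* The idea is that a node prefers to idle exactly when the mean of $\delta(0),\dots,\delta(d)$ is below the average cost $J$. The index is the value of $m$ at which the two are equal. The complete proof is in Appendix A. ∎

**Remark 1.** The proof expresses $I(d)$ as an increasing function of that mean. Therefore $I$ is non-decreasing, and the optimality of a threshold policy follows as a consequence. □

### B. Exact Reflection and Stay Probability

Suppose the source moves by $+1$ and by $-1$ with probability $q\in(0,1/2]$ each, and otherwise stays put. The absolute status difference then leaves zero with probability $2q$, so its transition operator is

$$
Pf(d)=\begin{cases}f(0)+2q\,\bigl(f(1)-f(0)\bigr),&d=0,\\ f(d)+q\,\bigl(f(d+1)-2f(d)+f(d-1)\bigr),&d\ge1.\end{cases} \tag{4}
$$

**Corollary 1 (Index under Exact Reflection).** With $P$ given by (4), Theorem 1 holds with $I(d)$ replaced by

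$$
\tilde I(d)=\frac{w_n}{q}\sum_{i=1}^{d}\left(i-\frac{d(d+1)}{2d+1}\right)\delta_n(i).
$$

*Proof:* It suffices to give state $0$ half weight in the running mean and to rescale $f$. See Appendix B. ∎

As a check, $\delta(d)=d$ gives

$$
\tilde I(d)=\frac{d(d+1)(d^2+d+1)}{6q(2d+1)}.
$$

These are the critical transmission costs computed in [3, Lemma 2] for $q<1/3$.

## V. Conclusions

The random-walk index of [2] and its indexability follow from the signs of the partial sums of $J-\delta(i)$. The positive parts of these sums build the relative cost function, and the increments of their negative parts measure the loss from idling. The argument also covers exact reflection at zero. It concerns the decomposed problem with a reliable channel; the two-state, unreliable-channel and mean-field results of [2] are separate statements that are not treated here.

## Appendix A: Proof of Theorem 1

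Write $x^+=\max\{x,0\}$ and $x^-=x^+-x$. For $k\ge0$ and a parameter $J\ge0$, define

$$
A_k\triangleq\frac1{k+1}\sum_{i=0}^k\delta(i),\qquad
s_k\triangleq\sum_{i=0}^k\bigl(J-\delta(i)\bigr)=(k+1)(J-A_k),\qquad
M(J)\triangleq2\sum_{k\ge0}s_k^+,
$$

and set $s_{-1}=0$. By (1), we have $0=A_0\le A_1\le\cdots$ and $A_k\le\delta(k)$.

**1) Choice of $J$.** For $J\in[0,A_d]$, the terms of $M$ with $k\ge d$ vanish, so $M$ is continuous on each such interval. It is strictly increasing there, because its first term is $2J$ and the others are non-decreasing. At the endpoints, $M(0)=0$ and

$$
M(A_d)=2\sum_{k=0}^{d-1}\sum_{i=0}^{k}\bigl(A_d-\delta(i)\bigr)
=d(d+1)A_d-2\sum_{i=0}^{d}(d-i)\delta(i)=I(d).
$$

Pairing the terms $i$ and $d-i$ gives

$$
I(d)=\sum_{d/2<i\le d}(2i-d)\bigl(\delta(i)-\delta(d-i)\bigr)\ge d\,\delta(d)\longrightarrow\infty .
$$

Given $m\ge0$, the intermediate value theorem therefore provides $J$ with $M(J)=m$. Fix this $J$. By strict monotonicity,

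$$
\operatorname{sgn}\bigl(m-I(d)\bigr)=\operatorname{sgn}(J-A_d)\qquad\text{for all }d\ge0. \tag{5}
$$

**2) Solution of the Bellman equation.** Define

$$
f(d)\triangleq2\sum_{k=0}^{d-1}s_k^+. \tag{6}
$$

Then $f(0)=0$ and $0\le f\le m$. Also $Pf(d)-f(d)=s_d^+-s_{d-1}^+$ for all $d\ge0$, and in particular $Pf(0)=J$. Since $J-\delta(d)=s_d-s_{d-1}$, the two gaps are

$$
\text{idle:}\qquad \delta(d)+Pf(d)-f(d)-J=s_d^--s_{d-1}^-, \tag{7}
$$

$$
\text{update:}\qquad m+Pf(0)-f(d)-J=2\sum_{k\ge d}s_k^+. \tag{8}
$$

- Gap (7) is zero if $J\ge A_d$, since then $s_{d-1},s_d\ge0$. It is positive if $J<A_d$, since then $J<\delta(d)$ and so $s_d<\min\{0,s_{d-1}\}$.
- Gap (8) is zero if $J\le A_d$, since then $s_k\le0$ for all $k\ge d$. It is positive if $J>A_d$, since then $s_d>0$.

The smaller gap is always zero, so $(f,J)$ solves (2). By (5), the minimizing actions are exactly those stated in the theorem. Thus $\Pi_m=\{d:I(d)<m\}$. Since $0\le I(d)<\infty$, this gives indexability and the index (3).

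The last two steps confirm that (2) describes the control problem and that its minimizing actions are well defined.

**3) Optimality.** Consider any policy, possibly randomized and history dependent, with state $d_t$ and cost $c_t$ in slot $t$. By (2),

$$
\mathbb E[c_t]\ge J+\mathbb E[f(d_t)]-\mathbb E[f(d_{t+1})],
$$

with equality if the policy takes only minimizing actions. Sum over $0\le t<T$, divide by $T$ and let $T\to\infty$. As $f$ is bounded, the average cost is at least $J$ from every initial state, and it equals $J$ for minimizing policies.

**4) Uniqueness.** Let $(f,J)$ and $(g,K)$ be any two bounded solutions of (2), labeled so that $J\ge K$. State $0$ gives $Pf(0)=J$ and $Pg(0)=K$. Hence $f\le m$, and $g(d)+K=\delta(d)+Pg(d)$ wherever $g(d)<m$.

Put $v=(f-g)^+$. If $v(d)>0$, then $g(d)<m$, so

$$
v(d)\le P(f-g)(d)-(J-K)\le Pv(d).
$$

If $v(d)=0$, then $v(d)\le Pv(d)$ holds trivially. Thus $v$ is a convex sequence, and being bounded it is non-increasing. Since $v(0)=0$, we get $f\le g$, and so $J=Pf(0)\le Pg(0)=K$. Therefore $J=K$, and exchanging the two solutions gives $f=g$. ∎

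## Appendix B: Proof of Corollary 1

Keep $s_{-1}=0$, and for $k,d\ge0$ redefine

$$
A_k=\frac{\sum_{i=0}^k\delta(i)}{k+\frac12},\quad
s_k=\bigl(k+\tfrac12\bigr)(J-A_k),\quad
M(J)=\frac1q\sum_{k\ge0}s_k^+,\quad
f(d)=\frac1q\sum_{k=0}^{d-1}s_k^+ .
$$

Now $A_k$ is the mean of $\delta(0),\dots,\delta(k)$ with weights $\frac12,1,\dots,1$. So again $0=A_0\le A_1\le\cdots$ and $A_k\le\delta(k)$. On each $[0,A_d]$, $M$ is continuous and strictly increasing, its first term being $J/(2q)$. Moreover $M(0)=0$ and

$$
qM(A_d)=\frac{d^2}{2}A_d-\sum_{i=0}^d(d-i)\delta(i)=q\tilde I(d).
$$

These values tend to infinity, because

$$
2q\tilde I(d)=I(d)-\frac{d}{2d+1}\sum_{i=1}^d\delta(i)\ge\frac{d\,\delta(d)}2 .
$$

Hence every $m\ge0$ equals $M(J)$ for some $J$, and (5) holds with $\tilde I$ in place of $I$.

By (4), $Pf(0)=2qf(1)=J$. This gives (8) with $1/q$ in place of $2$, and it shows that both sides of (7) vanish at $d=0$. For $d\ge1$ we still have $Pf(d)-f(d)=s_d^+-s_{d-1}^+$ and $s_d-s_{d-1}=J-\delta(d)$, so (7) holds there too. The sign analysis in Step 2 and all of Step 3 are unchanged. So is Step 4, since under (4) the inequality $v\le Pv$ still implies that $v$ is convex. ∎
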